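\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb}

\def\R{\mathcal{R}}
\def\P{\mathcal{P}}
\def\O{\mathcal{O}}
\def\E{\mathcal{E}}
\def\D{\mathcal{D}}
\def\T{\mathcal{T}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Effective Resistance and the Value of Link Failure Detection\\ in Multi-hop Control Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an unstable SISO plant controlled through two networks of linear relays. Links fail independently in every frame, and a failed link delivers zero. Give resistance $p/(1-p)$ to a link with failure probability $p$. We prove that, for all graphs, schedules and time-invariant linear relays, mean-square stabilization requires $\chi R<1$. Here $\chi$ is the least signal-to-noise ratio that the plant needs in the given class of controllers, and $R$ is an effective resistance. For linear time-invariant controllers, $R$ is the sum of the resistances of the two networks. For arbitrary controllers informed of past failures, it is that of the actuation network alone. Both bounds are asymptotically attained as $\chi\to\infty$ on fixed acyclic graphs with equal failure probabilities and every link on a route. The designs use real weights and cross each network within a frame; the first places the compensator at the actuator, and the second needs two link-disjoint sensing routes. On a lattice of such relays, with any number of hops allowed per frame, a positive failure probability can be tolerated at all distances if and only if the dimension is at least three.
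\end{abstract}

\section{Introduction}

In a Multi-hop Control Network (MCN), measurements travel from the sensor to the controller over a wireless \emph{observability graph}, and commands travel to the actuator over a \emph{controllability graph}. Since radio links are unreliable, each datum is sent along several routes, and the relays merge the copies by weighted sums. The designer chooses the weights, the scheduling and the controller, and needs to know whether any choice keeps the plant stable.

D'Innocenzo, Di Benedetto and Serra \cite{DDS11} approach this question through failure detection: a controller that learns which links have failed can adapt its control law. They show that geometric residual generators isolate all failures of the observability graph only when it is a tree, and cannot separate those of the controllability graph. They conclude that the latter should be detected by handshaking and reported to the controller. Later work treats permanent failures \cite{DDS13} and malicious nodes \cite{DDSm13}. For failures that change from frame to frame, there are sufficient conditions for the stability of a given design \cite{Weiss09}, and numerical procedures for choosing weights \cite{Pajic11,Smarra15}. These results do not say what the best design can achieve, or how much failure detection contributes to it.

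In this paper we study both questions for independent random failures, and find that the answers are given by electrical resistance. Let $R_\O$ and $R_\R$ be the effective resistances of the two graphs, with link directions ignored. If the controller is linear and time-invariant (LTI), then mean-square stability requires
\begin{equation}\label{eqA}
\chi_0\,(R_\O+R_\R)<1.
\end{equation}
If the controller is arbitrary, and learns the failures of the controllability graph after $d\ge1$ frames, then it requires
\begin{equation}\label{eqB}
\chi_d\,R_\R<1.
\end{equation}
The numbers $\chi_d$ depend on the plant but not on the networks. For instance $\chi_1=M^2-1$, where $M$ is the product of the moduli of the unstable poles. Both conditions hold for every topology, including those with cycles, for every scheduling, and for LTI relays of any order (Theorems \ref{thDet} and \ref{thLTI}). Under the assumptions listed in the abstract, designs based on the electrical current attain them as failures become rare (Theorem \ref{thMain}). Thus detection removes the resistance of the observability graph, while no detector at the controller can remove that of the controllability graph. We also prove a bound for periodic protocols and multi-input plants (Theorem \ref{thPer}), and a dichotomy for lattices (Theorem \ref{thLat}).

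Exact thresholds are known for a single fading or additive noise channel \cite{Elia05,BMF07}, and for parallel fading channels with capacity allocation \cite{XXQ12}. For general graphs, the known conditions involve cuts. This is the case for noiseless linear networks \cite{ParkSahai}, for Gaussian networks \cite{Zaidi}, and for erasure networks whose nodes react to each loss \cite{Gupta09}. The closest precedent for our electrical quantities is Elias's study \cite{Elias67} of the noise-to-signal ratio of one sample crossing a network of memoryless linear relays. Flows of small energy are also a standard tool in percolation \cite{LyonsPeres}, and our weights use that idea. Resistance and dimension are known to govern errors in distributed estimation and consensus \cite{Barooah07,Bamieh12}.

The main difficulty here is that the network is dynamic and lies inside a feedback loop. Relays can filter noise, send different unstable modes over different links, and echo data backwards. The controller can correct a command that is still in transit. Lemma \ref{lemKey} handles all these possibilities at once. To our knowledge, the resulting bounds and their asymptotic sharpness are new.

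\section{Modeling of MCNs with Random Failures}

Time is divided into frames $k=0,1,\ldots$ of fixed duration. The sampled plant is
\[
x(k+1)=A_\P x(k)+B_\P\tilde u(k),\qquad \tilde y(k)=C_\P x(k).
\]
It is a minimal SISO system with transfer function $P(z)$ and relative degree $\delta$. We assume that
\[
M=\prod_i\max\{1,|\lambda_i(A_\P)|\}>1.
\]

A network is a finite directed graph $G=(V,E)$ with a source and a sink. Parallel links are allowed. A \emph{route} is a directed path from the source to the sink, and we assume that one exists. In frame $k$, link $e$ carries one real number $s_e(k)$. With probability $p_e\in(0,1)$ it fails and delivers zero, independently over links and frames. After division by the constant $1-p_e$, the number received is
\begin{equation}\label{eqLink}
\rho_e(k)=s_e(k)+w_e(k),\qquad w_e(k)=\xi_e(k)s_e(k),
\end{equation}
where the $\xi_e(k)$ are independent, with mean zero and variance
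\[
r_e=p_e/(1-p_e).
\]

\begin{definition}
A \emph{linear protocol} on $G$ consists of an ordering of the links and a real finite-dimensional LTI system at each node. This system maps the numbers received on incoming links, and any external input of the node, to the numbers sent on outgoing links. The value $s_f(k)$ may depend on $\rho_e(k)$ only if $e$ precedes $f$.
\end{definition}

Every choice of scheduling and weights in \cite{DDS11}, with the data of a faulty link set to zero, is a linear protocol. Indeed, order the links by their time slots and take the stored data as the states of the nodes.

An MCN consists of the plant and of linear protocols on two graphs that share only the controller node $v_c$. The observability graph $G_\O$ has source $v_y$, where $\tilde y(k)$ is an external input, and sink $v_c$. The controllability graph $G_\R$ has source $v_c$ and sink $v_u$. The plant input $\tilde u(k)$ is a linear function of the state of $v_u$ at the beginning of frame $k$.

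\begin{definition}
A controller \emph{without detection} is an LTI system at $v_c$, whose transmissions in frame $k$ may use the data received over $G_\O$ before frame $k$.

A controller \emph{with detection latency} $d\ge1$ supplies a scalar external input $u(k)$ to the protocol of $G_\R$ at $v_c$. This command is an arbitrary function of the initial state, of the failures of $G_\R$ up to frame $k-d$, and of the failures of $G_\O$ up to frame $k-1$.

The MCN is \emph{stabilizable} in one of these classes if there exist linear protocols and a controller of that class such that, from every initial state, the states of the plant and nodes and the command tend to zero in mean square.
\end{definition}

Latency $1$ models ideal handshaking. A controller that computes $u(k)$ in any way from the data received over $G_\O$ before frame $k$ belongs to the class of latency $\delta+2$. This includes controllers that switch on the basis of residuals.

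We now regard each link $e$ as a resistor $r_e$, and denote its tail and head by $e^-$ and $e^+$. For $h\colon V\to\mathbb R$ and $\phi\colon E\to\mathbb R$, let
\[
\D(h)=\sum_e\frac{(h(e^+)-h(e^-))^2}{r_e},\qquad \E(\phi)=\sum_e r_e\phi_e^2.
\]
By the Dirichlet and Thomson principles \cite{LyonsPeres}, the effective resistance between source and sink satisfies
\begin{equation}\label{eqRes}
1/R=\min_h\D(h),\qquad R=\min_\phi\E(\phi).
\end{equation}
Here $h$ equals $0$ at the source and $1$ at the sink, and $\phi$ ranges over unit flows with values of either sign. The minimizing flow is the electrical current.

A real rational function is \emph{stable} if it is proper and all its poles lie in $|z|<1$. We write $\langle\cdot\rangle$ for the average over $|z|=1$, and $\|T\|^2=\langle|T|^2\rangle$. Define
\begin{align*}
\T_d&=\{T: (1-T)P \text{ and } z^dT\text{ are stable}\},\quad d\ge1,\\
\T_0&=\{T\in\T_{\delta+2}: z^2T/P\text{ is stable}\},\\
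\chi_d&=\inf\{\|T\|^2: T\in\T_d\},\quad d\ge0.
\end{align*}
These are minimal signal-to-noise ratios of the kind computed in \cite{BMF07}. If all zeros of $P$ lie in $|z|<1$, then $\chi_0=\chi_{\delta+2}$. For every $d\ge0$,
\begin{equation}\label{eqChi}
\chi_d\ge\chi_1=M^2-1.
\end{equation}
In fact $\|T\|^2=\|1-T\|^2-1\ge M^2-1$ on $\T_1$ by Jensen's formula. This value is approached by $1-T=\prod_{|\lambda_i|\ge1}(z-\lambda_i)/(z-t/\bar\lambda_i)$ as $t\uparrow1$.

Our designs use relays of the simple form considered in \cite{DDS11}, with real weights. In a \emph{one-frame protocol} on an acyclic graph, links are scheduled in topological order. Each node sends on link $e$ a multiple $W(e)$ of the sum that it received in the same frame, and the source sends multiples of its input. We assume that a frame has enough slots for this. The sum at the sink is then $g(k)$ times the input, with $g(k)$ i.i.d. We say that the protocol has \emph{noise ratio} $N$ if $g(k)$ has mean $1$ and variance $N$.

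Let $G$ be acyclic with every link on a route. A unit flow $\phi$ is \emph{regular} if its outflow is nonzero at every node other than the sink. Let $a_e$ be $\phi_e$ divided by the outflow at $e^-$. For a node $v$, let $\phi^v_e$ be the sum, over the directed paths that start at $v$ and end with $e$, of the product of the $a_f$ along the path. Let $\kappa(\phi)$ be the maximum of $\E(\phi^v)$ over all nodes other than the source.

\begin{proposition}\label{propFlow}
Let $\phi$ be regular with $\kappa(\phi)<1$. The one-frame protocol with weights $W(e)=a_e/(1-p_e)$ has noise ratio
\[
N\le\E(\phi)/(1-\kappa(\phi)).
\]
Moreover, every regular $\phi\ge0$ satisfies $\kappa(\phi)\le\ell$, where $\ell$ is the largest sum of the $r_e$ along a route.
\end{proposition}
\begin{proof}
The gain is $g=\sum_\gamma\prod_{e\in\gamma}a_e(1+\xi_e)$, where $\gamma$ ranges over the routes. The $a_e$ leaving a node sum to $1$. Hence the paths from any node to the sink have total weight $1$, and $\Ex g=1$. By induction in topological order, $\phi^v=\phi$ when $v$ is the source. If $e_1,\ldots,e_j$ are in topological order, the coefficient of $\xi_{e_1}\cdots\xi_{e_j}$ in $g$ is therefore
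\[
\phi_{e_1}\,\phi^{e_1^+}_{e_2}\cdots\phi^{e_{j-1}^+}_{e_j}.
\]
Distinct monomials are orthogonal. Summing over $e_j,\ldots,e_1$ in turn gives $N\le\sum_{j\ge1}\E(\phi)\kappa(\phi)^{j-1}$.

If $\phi\ge0$, then $\phi^v_e$ is the probability that a random path from $v$ uses $e$. Thus $\E(\phi^v)\le\sum_er_e\phi^v_e\le\ell$.
\end{proof}

\section{Stabilizability of MCNs}

We first consider a linear protocol on an arbitrary graph, with an external input $u(k)\in\mathbb R^m$ that enters at a single node $v_0$. The plant will be counted as part of one of the nodes. Stacking all states into $\zeta$ gives
\begin{equation}\label{eqNet}
\begin{aligned}
\zeta(k+1)&=A\zeta(k)+B_1\rho(k)+B_2u(k),\\
s(k)&=C\zeta(k)+D_1\rho(k)+D_2u(k),
\end{aligned}
\end{equation}
together with \eqref{eqLink}. The matrix $D_1$ is strictly lower triangular. Setting $w=0$ and eliminating $s$ gives the mean system $\zeta(k+1)=\bar A\zeta(k)+\bar Bu(k)$.

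The following lemma is a standard consequence of dynamic programming (see \cite{DeKoning82}). We include the proof in the form that we need.

\begin{lemma}\label{lemLin}
Suppose that from every initial state some control, with $u(k)$ a function of the failures before frame $k$, gives $\Ex|\zeta(k)|^2\to0$. Then some feedback $u=K\zeta$ makes \eqref{eqNet} mean-square stable.
\end{lemma}
\begin{proof}
The system is linear in $(\zeta,u)$, with i.i.d. coefficients that take finitely many values. Superpose the controls for a basis of initial states. This gives a horizon $n$ and a control, linear in $\zeta(0)$, with $\Ex|\zeta(n)|^2\le|\zeta(0)|^2/2$. Restarting it every $n$ frames gives $\sum_k\Ex(|\zeta(k)|^2+|u(k)|^2)\le c|\zeta(0)|^2$ for some $c$.

The optimal finite-horizon values of this cost are thus a bounded increasing sequence of quadratic forms. Their limit $Q\succeq I$ satisfies
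\[
\zeta^\top Q\zeta=\min_u\big\{|\zeta|^2+|u|^2+\Ex\,\zeta_+^\top Q\zeta_+\big\},
\]
where $\zeta_+$ is the next state. The minimizer is linear in $\zeta$, and $Q$ is a mean-square Lyapunov function for it.
\end{proof}

Given $h\colon V\to\mathbb R$, let $H$ be the diagonal matrix that multiplies the state of each node $v$ by $h(v)$. The next lemma is the central step of the paper. It shows that every potential $h$ defines a complementary sensitivity function whose size is bounded by $\D(h)$.

\begin{lemma}\label{lemKey}
Let $u=K\zeta$ make \eqref{eqNet} mean-square stable. Let $h(v_0)=0$ and $\D(h)>0$. Put $\Phi=\bar A+\bar BK$ and
\[
T(z)=-KH(zI-\Phi)^{-1}\bar B.
\]
Then $\Phi$ is Schur stable,
\begin{equation}\label{eqDet}
\det(I-T(z))=\frac{\det\big(zI-\bar A-\bar BK(I-H)\big)}{\det(zI-\Phi)},
\end{equation}
and the eigenvalues $\tau_1(z),\ldots,\tau_m(z)$ of $T(z)$ satisfy
\begin{equation}\label{eqKey}
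\Big\langle\sum_i|\tau_i|^2\Big\rangle<\D(h).
\end{equation}
\end{lemma}
\begin{proof}
The value $s_e(k)$ is determined before $\xi_e(k)$ is drawn. Hence the $w_e(k)$, ordered by frame and then by link, are martingale differences with variances $r_e\Ex s_e(k)^2$. In particular $\Ex\zeta(k)=\Phi^k\zeta(0)$, so $\Phi$ is Schur stable. Equation \eqref{eqDet} follows from $\det(I+XY)=\det(I+YX)$.

Regard $w$ as an input, and let $u=K\zeta+\omega$ with a further input $\omega$. The resulting LTI system has stable transfer matrices $\Gamma$ and $Y$ such that
\begin{equation}\label{eqIO}
s=\Gamma w+Y\omega.
\end{equation}
The matrix $\Gamma(\infty)=(I-D_1)^{-1}D_1$ is strictly lower triangular.

\emph{Step 1: a scaling of the links.} This step is the necessity half of the mean-square small gain theorem \cite{Elia05}. Put $\Lambda_{fe}=\|\Gamma_{fe}\|^2$. Start the random closed loop at rest, add a unit impulse to $w_e(0)$, and let $\Sigma_{fe}=\sum_k\Ex s_f(k)^2$. Second moments obey a time-invariant linear recursion, so they decay exponentially and $\Sigma$ is finite. Orthogonality of the martingale differences gives
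\[
\Sigma=\Lambda+\Lambda\diag(r)\Sigma.
\]
All these matrices are nonnegative, so $\sum_{j\ge0}(\Lambda\diag(r))^j$ converges. Its column sums $c_e\ge1$ satisfy
\begin{equation}\label{eqScale}
r_e\sum_fc_f\Lambda_{fe}=c_e-1<c_e.
\end{equation}

\emph{Step 2: an intertwining identity.} Let $H^\pm=\diag(h(e^\pm))$ and $J=H^+-H^-$. Each node uses only its own state and incoming links, and $u$ enters where $h=0$. Therefore
\begin{align*}
HA&=AH, & HB_1&=B_1H^+, & HB_2&=0,\\
H^-C&=CH, & H^-D_1&=D_1H^+, & H^-D_2&=0.
\end{align*}
Fix $z$ on the unit circle. Let $Z=(zI-\Phi)^{-1}\bar B$ and $U=I+KZ$ be the responses of $\zeta$ and $u$ to $\omega$ when $w=0$. By \eqref{eqNet},
\begin{align*}
zZ&=AZ+B_1Y+B_2U,\\
Y&=CZ+D_1Y+D_2U.
\end{align*}
Multiplying these equations by $H$ and $H^-$ respectively gives
\begin{equation}\label{eqGauge}
\begin{aligned}
z(HZ)&=A(HZ)+B_1(H^+Y),\\
H^-Y&=C(HZ)+D_1(H^+Y).
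\end{aligned}
\end{equation}
So $(\zeta,s,\rho,u)=(HZ,H^-Y,H^+Y,0)$ also solves the transformed equations \eqref{eqNet}. Its inputs are $w=\rho-s=JY$ and $\omega=u-K\zeta=T$. The solution with given inputs is unique, because $zI-\Phi$ and $I-D_1$ are invertible. Thus \eqref{eqIO} yields $H^-Y=\Gamma JY+YT$, that is,
\begin{equation}\label{eqInt}
(H^--\Gamma J)\,Y=Y\,T.
\end{equation}

Suppose that $z$ is not an eigenvalue of $A$, which excludes finitely many points. The first equation of \eqref{eqGauge} shows that $HZ$, and hence $T$, vanishes on $\ker Y$. By \eqref{eqInt}, the map induced by $T$ on $\mathbb C^m/\ker Y$ is similar to the restriction of $H^--\Gamma J$ to the range of $Y$. The nonzero $\tau_i$ are therefore eigenvalues of $H^--\Gamma J$, with at least the same multiplicities.

\emph{Step 3: imaginary parts.} Let $S=\diag(\sqrt{c_e})$ and $X=S\Gamma JS^{-1}$. Then $H^--\Gamma J$ is similar to $H^--X$. By unitary triangularization, the eigenvalues $\mu_i$ of any matrix $F$ satisfy $\sum_i(\im\mu_i)^2\le\|F-F^*\|_{\rm F}^2/4$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Since $H^-$ is real and diagonal,
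\[
2\sum_i(\im\tau_i)^2\le\tfrac12\|X-X^*\|_{\rm F}^2=\|X\|_{\rm F}^2-\re\tr X^2.
\]
Using $|\tau|^2=\re\tau^2+2(\im\tau)^2$, we obtain
\[
\sum_i|\tau_i|^2\le\|X\|_{\rm F}^2+\re\tr T^2-\re\tr X^2.
\]
The average of a stable function is its value at infinity. Since $T(\infty)=0$ and $X(\infty)$ is strictly triangular, both traces have average zero. Finally, by \eqref{eqScale},
\[
\langle\|X\|_{\rm F}^2\rangle=\sum_e\frac{J_{ee}^2}{c_e}\sum_fc_f\Lambda_{fe}<\sum_e\frac{J_{ee}^2}{r_e}=\D(h).
\]
\end{proof}

For the designs we need the scalar sufficiency half of the same small gain theorem. A signal $\sigma$ has \emph{finite energy} if $\sum_k\Ex|\sigma(k)|^2<\infty$.

\begin{lemma}\label{lemGain}
Let $T$ be stable with $T(\infty)=0$, and let $\sigma=\sigma_0+Tw$ with $w(k)=(g(k)-1)\sigma(k)$. Suppose that $g(k)$ has mean $1$ and variance $N$, and is independent of $\sigma(0),\ldots,\sigma(k),g(0),\ldots,g(k-1)$. If $N\|T\|^2<1$ and $\sigma_0$ has finite energy, then so do $\sigma$ and $w$.
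\end{lemma}
\begin{proof}
Put $|\sigma|_n^2=\sum_{k\le n}\Ex\sigma(k)^2$, which is finite by induction. The $w(k)$ are orthogonal with variances $N\Ex\sigma(k)^2$. Hence $|\sigma|_n\le|\sigma_0|_n+\sqrt N\,\|T\|\,|\sigma|_n$ for every $n$.
\end{proof}

We now treat the two classes of controllers separately, and then compare them.

\subsection{Controllers with link failure detection}

Let $\varepsilon$ be the probability that every route of $G_\O$ contains a failed link in a given frame.

\begin{theorem}\label{thDet}
Let $d\ge1$. For arbitrary graphs, the MCN is stabilizable with detection latency $d$ only if $\chi_dR_\R<1$.

It is stabilizable with latency $d$ if both graphs are acyclic, $\varepsilon M^2<1$, and $G_\R$ has a one-frame protocol with noise ratio $N$ such that $\chi_dN<1$. The controller then needs only the received data and the failure reports.
\end{theorem}
\begin{proof}
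(\textbf{necessity}) Consider \eqref{eqNet} for $G_\R$, with $v_0=v_c$ and with the plant assigned to $v_u$. Start $G_\O$ at rest and average the stabilizing control over its failures. By linearity and Jensen's inequality, we obtain a stabilizing control in which $u(k)$ depends only on $\zeta(0)$ and on the failures of $G_\R$ up to frame $k-d$. Pairs of an initial state and such a control form a vector space.

We claim that the first $d-1$ commands can be prescribed arbitrarily. Start with the nodes at rest and a plant state $x$ such that $A_\P^kx\not\to0$. A stabilizing control is not identically zero, so let $j$ be the first frame in which it can be nonzero. A second stabilizing control waits for $j+1$ frames and then stabilizes $A_\P^{j+1}x$. Their difference is stabilizing from $\zeta(0)=0$, and vanishes before frame $j$. Condition on a history of the first $j$ frames for which it is nonzero in frame $j$, and shift time by $j$. We obtain a stabilizing control from rest with $u(0)\ne0$. Adding multiples of its delayed copies proves the claim.

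Now include in $v_c$ a shift register of length $d-1$, with input $u'(k)=u(k+d-1)$. This input is a function of the failures before frame $k$. By the claim, Lemma \ref{lemLin} applies to the enlarged system. Apply Lemma \ref{lemKey} to the resulting feedback, with the minimizer $h$ of \eqref{eqRes}. The scalar function $T$ satisfies $\|T\|^2<1/R_\R$, and it remains to show that $T\in\T_d$.

The register gives $Y=O(z^{1-d})$ at infinity. By \eqref{eqGauge}, $HZ=O(z^{-d})$, so $z^dT$ is stable. Next, $I-H$ vanishes on the plant state, because $h(v_u)=1$, and in open loop the plant state drives no other state. Hence $\bar A+\bar BK(I-H)$ is block triangular, with $A_\P$ as a diagonal block. The numerator of \eqref{eqDet} is thus divisible by $\det(zI-A_\P)$, and $(1-T)P$ is stable.

(\textbf{sufficiency}) Choose $T\in\T_d$ with $N\|T\|^2<1$. Apply the input with transform $1-T$ to the plant at rest. Its input and output are square summable, and so is its state by observability. The state in frame $d$ is $b=A_\P^{d-1}B_\P$, and the remaining input has energy $\|T\|^2$. Let $K$ be the LQ regulator for the cost $\sum(u^2+\eta|x|^2)$, with $\eta>0$ small. Then $F=A_\P+B_\P K$ is Schur stable, and comparison with this input gives
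\begin{equation}\label{eqK}
N\,\|K(zI-F)^{-1}b\|^2<1.
\end{equation}

Use a one-frame protocol with positive weights on $G_\O$. Its gain is determined by the reported failures, and is nonzero whenever a route survives. In that case the controller recovers $\tilde y(k)$, and we put $\theta(k)=1/(1-\varepsilon)$. Otherwise we put $\theta(k)=0$. Then $\theta(k)$ has mean $1$ and variance $\varepsilon/(1-\varepsilon)$, which is less than $1/\chi_1$ by \eqref{eqChi}.

Apply the previous construction, with $d=1$, to the dual plant. By Lemma \ref{lemGain}, there is a gain $K_o$ such that the products of the matrices $A_\P^\top+\theta(k)C_\P^\top K_o$ have finite energy. The factors are i.i.d., so the same holds for products of their transposes. Therefore the observer
\begin{align*}
\hat x(k+1)={}&A_\P\hat x(k)+B_\P\tilde u(k)\\
&-\theta(k)K_o^\top\big(\tilde y(k)-C_\P\hat x(k)\big),
\end{align*}
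started from $\hat x(1)=0$, has an error $x-\hat x$ of finite energy, whatever the commands are.

On $G_\R$ we have $\tilde u(k+1)=g(k)u(k)$. Put $w(k)=(g(k)-1)u(k)$ and, for $k\ge d$,
\begin{align*}
\pi(k)={}&A_\P^dx(k-d+1)+b\,\tilde u(k-d+1)\\
&+\sum_{i=1}^{d-1}A_\P^{i-1}B_\P u(k-i).
\end{align*}
The plant equation gives
\begin{align*}
x(k+1)&=\pi(k)+\sum_{i=1}^{d-1}A_\P^{i-1}B_\P w(k-i),\\
\pi(k+1)&=A_\P\pi(k)+B_\P u(k)+b\,w(k-d+1).
\end{align*}
Define $\hat\pi(k)$ by replacing $x$ with $\hat x$ in $\pi(k)$. It can be computed from the data and reports of frames up to $k-d$. Let $u(k)=K\hat\pi(k)$ for $k\ge d$, and $u(k)=0$ before. Then
\[
u=u_0+z^{1-d}K(zI-F)^{-1}b\,w,
\]
where $u_0$ is a stable response to $\pi(d)$ and to the observer error. By \eqref{eqK} and Lemma \ref{lemGain}, $u$ and $w$ have finite energy. Hence so do $\pi$, $x$ and $\tilde u$.
\end{proof}

Suppose that the designer may choose the direction of each link of $G_\R$. Directing the links along the electrical current, and dropping those without current, gives an acyclic graph and positive weights. If $G_\O$ is acyclic and $\varepsilon M^2<1$, Proposition \ref{propFlow} shows that
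\[
\chi_dR_\R<1-\ell
\]
is sufficient, while $\chi_dR_\R<1$ is necessary. For routes of at most five hops and failure probabilities of one percent, the two thresholds differ by at most about five percent, whatever the number of nodes.

\subsection{Controllers without link failure detection}

The following theorem shows that, without detection, the two graphs act as resistors in series.

\begin{theorem}\label{thLTI}
For arbitrary graphs, the MCN is stabilizable without detection only if $\chi_0(R_\O+R_\R)<1$.

It is stabilizable without detection if the graphs have one-frame protocols with noise ratios $N_\O$, $N_\R$ such that
\[
\chi_0(N_\O+N_\R+N_\O N_\R)<1.
\]
In this design the dynamic compensator is located at $v_u$.
\end{theorem}
\begin{proof}
(\textbf{necessity}) Consider \eqref{eqNet} for the union of the two graphs. Assign the plant to $v_0=v_y$, and take $\tilde u$ as the external input. The loop is closed by $\tilde u=K\zeta$, where $K$ reads only the state of $v_u$. The resistance between $v_y$ and $v_u$ is $R_\O+R_\R$. For the corresponding minimizer $h$ we have $KH=K$. Lemma \ref{lemKey} therefore gives $\|T\|^2<1/(R_\O+R_\R)$ for
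\[
T=-QP/(1-QP),
\]
where $Q$ is the transfer function of the mean network from $\tilde y$ to $\tilde u$. Both $v_c$ and $v_u$ delay the signal by a frame, so $Q=O(z^{-2})$. The mean loop is internally stable. Hence $(1-T)P$ and $z^2T/P=-z^2Q/(1-QP)$ are stable, and $T\in\T_0$.

(\textbf{sufficiency}) Put $N=N_\O+N_\R+N_\O N_\R$, and choose $T\in\T_0$ with $N\|T\|^2<1$. Let $Q=-T/((1-T)P)$, so that $z^2Q$ is proper. Let $v_c$ forward the sum received in the previous frame. Let $v_u$ filter its sum through a minimal realization of $z^2Q$, and apply the result in the next frame.

The four transfer functions of the mean loop are, up to sign, $T$, $1-T$, $(1-T)P$ and $T/P$. They are stable, and the delays can only add hidden modes at the origin. So the mean loop is internally stable. The networks multiply $\tilde y(k)$ by $g(k)=g_\O(k)g_\R(k+1)$, an i.i.d. sequence with mean $1$ and variance $N$. Thus $\tilde y=\tilde y_0-Tw$, where $w=(g-1)\tilde y$ and $\tilde y_0$ has finite energy. By Lemma \ref{lemGain}, $w$ has finite energy, and so do all states.
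\end{proof}

\subsection{The critical failure probability}

Let all links have the same failure probability $p$, and put $r=p/(1-p)$. Let $\bar R_\O$ and $\bar R_\R$ be the resistances of the graphs with unit resistors. Write
\[
\bar R_0=\bar R_\O+\bar R_\R,\qquad \bar R_d=\bar R_\R\quad(d\ge1).
\]
Let $p_d^*$ be the supremum of the $p$ for which the MCN is stabilizable with latency $d$, where $d=0$ stands for stabilization without detection. The following theorem states that \eqref{eqA} and \eqref{eqB} are asymptotically sharp for each topology in a broad class.

\begin{theorem}\label{thMain}
Fix acyclic graphs $G_\O$ and $G_\R$ in which every link lies on a route. If $d\ge1$, assume that $G_\O$ has two link-disjoint routes. Then
\[
p_d^*=\frac{1+o(1)}{\chi_d\,\bar R_d}\qquad\text{as }\chi_d\to\infty,
\]
uniformly in $d$ and in the plant, whatever its order.
\end{theorem}
\begin{proof}
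(\textbf{upper bound}) Theorems \ref{thDet} and \ref{thLTI} give $p<r<1/(\chi_d\bar R_d)$.

(\textbf{lower bound}) In either graph, let $\phi^0$ be the electrical current, and let $\phi^1$ be the average of the unit flows along all routes. At each node other than the sink, the outflow of $(1-t)\phi^0+t\phi^1$ is affine in $t$ and positive at $t=1$. This flow is therefore regular for all but finitely many $t$.

Given $\eta\in(0,1)$, we can thus fix a regular flow with $\E(\phi)\le(1+\eta)r\bar R$, where $\bar R$ is $\bar R_\O$ or $\bar R_\R$. It does not depend on $p$, so $\kappa(\phi)=O(r)$. Proposition \ref{propFlow} gives the noise ratio bound $(1+\eta)r\bar R+O(r^2)$, with constants that depend only on the graph and on $\eta$.

Take $r=(1-\eta)/(\chi_d\bar R_d)$. The product of $\chi_d$ and the noise term in Theorem \ref{thDet} or \ref{thLTI} is at most $1-\eta^2+O(1/\chi_d)$. For $d\ge1$, the two disjoint routes give $\varepsilon\le(|E_\O|p)^2$, where $|E_\O|$ is the number of links of $G_\O$. By \eqref{eqChi}, $\varepsilon M^2=O(1/\chi_d)$. All sufficient conditions hold once $\chi_d$ is large, and $p/r\to1$.
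\end{proof}

It follows that the directions of the links do not affect the leading term. A negative weight makes use of a link that points against the current. As an example, take single links $(v_c,v')$ and $(v'',v_u)$, and $n$ parallel copies of each of $(v_c,v'')$, $(v',v'')$ and $(v',v_u)$. Every route uses one of the two single links, so every nonnegative unit flow has energy at least $r/2$. However, the undirected path $v_c,v'',v',v_u$ shows that $R_\R\le3r/n$. The mechanism is that $v''$ computes the error of the first single link and sends the correction over the second.

\subsection{Periodic protocols and lattice networks}

One might hope to avoid the resistance bound by changing the scheduling and weights from frame to frame, or by issuing several commands per frame. The following theorem limits both possibilities.

\begin{theorem}\label{thPer}
Let the plant have any number of inputs, with $M>1$. Let the link ordering and the linear systems at the nodes of $G_\R$ vary periodically. Let the controller have latency $1$ and issue $u(k)\in\mathbb R^m$. If the plant and the nodes are stabilized in mean square, then
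\[
M^2<\Big(1+\frac1{mR_\R}\Big)^m.
\]
In particular $2R_\R\log M<1$, for every $m$ and every period.
\end{theorem}
\begin{proof}
First let the protocol be time-invariant. Obtain the $m\times m$ function $T$ as in the proof of Theorem \ref{thDet} with $d=1$, where no register is needed. The numerator of \eqref{eqDet} is monic and divisible by $\det(zI-A_\P)$. The denominator is monic with all roots in $|z|<1$. By Jensen's formula and concavity,
\begin{align*}
2\log M&\le\Big\langle\sum_i\log|1-\tau_i|^2\Big\rangle\\
&\le m\log\Big\langle\frac1m\sum_i|1-\tau_i|^2\Big\rangle.
\end{align*}
Since $\langle\tr T\rangle=0$, the last average is less than $1+1/(mR_\R)$ by \eqref{eqKey}.

For period $q$ we use the cyclic reformulation \cite{Bittanti09}. Give each node $q$ copies of its state, and replace each link by $q$ independent parallel links. In every frame, copy $i$ is updated with the matrices of phase $i$, over its own links, and becomes copy $i+1$ modulo $q$. This is a time-invariant protocol with $qm$ commands and resistance $R_\R/q$. Its plant matrix is the Kronecker product of a cyclic permutation with $A_\P$, so $M$ is replaced by $M^q$. It consists of $q$ independent runs of the original system, each of which can be stabilized after waiting for phase $0$. The first case gives $M^{2q}<(1+1/(mR_\R))^{qm}$.
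\end{proof}

We finally ask how far the actuator can be from the controller. Fix a dimension $\nu$ and a radio range $b\ge2$. A \emph{lattice network} has finitely many nodes, placed at distinct points of $\mathbb Z^\nu$. Each ordered pair of nodes has at most one link, and every link has $\ell_\infty$ length at most $b$ and failure probability $p$. Let $n$ be the $\ell_\infty$ distance from $v_c$ to $v_u$. The frame duration stays fixed and we do not limit the number of slots, so the result concerns failures and not propagation delay.

\begin{theorem}\label{thLat}
(i) Let $G_\R$ be a lattice network. Stabilization in the setting of Theorem \ref{thPer} requires $n\le c/(r\log M)$ if $\nu=1$, and $\log(1+n)\le c/(r\log M)$ if $\nu=2$. Here $c$ depends only on $b$.

(ii) There is an absolute constant $c_0>0$ with the following property. Let $\nu\ge3$, $d\ge1$ and $r(1+\chi_d)\le c_0$, and let $G_\O$ be acyclic with $\varepsilon M^2<1$. Then, for any positions of $v_c$ and $v_u$, the MCN is stabilizable with latency $d$ over some lattice network $G_\R$, by a one-frame protocol with positive weights.
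\end{theorem}
\begin{proof}
Place $v_c$ at the origin, and write $|v|$ for the $\ell_\infty$ norm.

(i) For $\nu=1$, the potential $h(v)=\min\{1,|v|/n\}$ has $\D(h)=O(1/(rn))$. For $\nu=2$, take
\[
h(v)=\min\{1,\log(1+|v|)/\log(1+n)\}.
\]
There are $O(1+j)$ links whose tail has norm $j$. Across each of them $h$ changes by $O(1/((1+j)\log(1+n)))$, and it does not change if $j>n+b$. So $\D(h)=O(1/(r\log(1+n)))$. Theorem \ref{thPer} and \eqref{eqRes} give $2\log M<\D(h)$.

(ii) By Theorem \ref{thDet}, it suffices to obtain noise ratio $O(r)$ for all $r$ below an absolute constant, uniformly in the position of $v_u$. We follow the idea of unpredictable paths, due to Benjamini, Pemantle and Peres \cite{BPP98}. Their paths have memory, which summing relays cannot reproduce, so we construct a Markov chain instead.

Call a matrix a \emph{layer} if it is block diagonal with doubly stochastic blocks of order $1$ or $2$. Let $U_j$ be the matrix of order $32^j$ with all entries $32^{-j}$. If $Q$ is a block of a layer, then $Q\otimes U_1$ is a product of at most six matrices, one for each binary digit of the index. Each of them is a layer conjugated by a permutation. By odd-even transposition sorting \cite{Knuth}, a permutation of at most $64$ points is a product of $64$ layers. Hence, for every layer $L$,
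\[
L\otimes U_1=L_1\cdots L_\beta,\qquad\beta=6\cdot129=774,
\]
with layers $L_i$. Since $U_{j-1}$ is idempotent,
\[
L\otimes U_j=(L_1\otimes U_{j-1})\cdots(L_\beta\otimes U_{j-1}).
\]

Choose $l$ with $\beta^l\le n<\beta^{l+1}$. Expanding $U_l$ recursively gives $\beta^l$ layers of order $32^l$, which we repeat periodically. For $j\le l$, each aligned run of $\beta^j$ layers has a product of the form $L\otimes U_j$. Use the Kronecker squares of these layers as the transition matrices of a Markov chain on $\{0,\ldots,32^l-1\}^2$. Let $\Pi_{t,t'}$ be its transition matrix from time $t$ to time $t'$, and put
\[
\alpha=\log1024/\log774>1.
\]
An interval of length at least $2\beta^j$ contains an aligned run of length $\beta^j$, whose product has entries at most $1024^{-j}=\beta^{-\alpha j}$. Multiplication by a doubly stochastic matrix does not increase the largest entry. Therefore, with $c_1=(2\beta)^\alpha$ and $0\le t\le t'\le n$,
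\begin{equation}\label{eqHeat}
\max\Pi_{t,t'}\le c_1(1+t'-t)^{-\alpha}.
\end{equation}
Moreover, every entry of $\Pi_{0,n}$ equals $\beta^{-\alpha l}\ge n^{-\alpha}$.

By symmetry, assume $v_u=(n,n_2,\ldots,n_\nu)$ with $|n_i|\le n$. Place the state $(i_2,i_3)$ at time $t$ at the point
\[
\lfloor tv_u/n\rfloor+(0,i_2,i_3,0,\ldots,0),
\]
where the floor is taken coordinatewise. Each possible transition is a link of length at most $2$. Keep the links that lie on routes, and give each of them its transition probability divided by $1-p$ as weight. Multiply the weights leaving $v_c$ by $\beta^{\alpha l}$. The gain is
\[
g=\sum_\gamma\mu(\gamma)\prod_{e\in\gamma}(1+\xi_e),
\]
where $\mu$ is the law of the chain started at $(0,0)$ and conditioned to be at $(0,0)$ at time $n$. Thus $\Ex g=1$, and
\[
N=\sum_{S\ne\varnothing}r^{|S|}\mu(\gamma\supseteq S)^2,
\]
where $S$ ranges over sets of links.

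Fix the departure times $t_1<\cdots<t_j$ of the links of $S$, and put $t_0=0$, $t_{j+1}=n$. The probabilities $\mu(\gamma\supseteq S)$ with these times sum to $1$. By \eqref{eqHeat}, each of them, and hence the sum of their squares, is at most
\[
n^\alpha\prod_{i=0}^jc_1(1+t_{i+1}-t_i)^{-\alpha}.
\]
One of the $j+1$ gaps is at least $n/(j+1)$. Its factor, multiplied by $n^\alpha$, is at most $c_1(j+1)^\alpha$. Sum over the position of this gap and over the other $j$ gaps. With $c_2=c_1\sum_{t\ge1}t^{-\alpha}<\infty$, we get
\[
N\le c_1\sum_{j\ge1}(j+1)^{1+\alpha}(c_2r)^j.
\]
This is at most an absolute constant times $r$ when $c_2r\le1/2$.
\end{proof}

The results above do not determine the exact threshold when $\ell$ is large. They also do not cover correlated failures, or nodes that react to a failure, for example by holding the last value received. The second restriction shows where failure information is useful. Over $n$ parallel links, an actuator that selects a surviving copy needs only $M^2<p^{-n}$, given ideal sensing and latency $1$. A linear actuator needs $M^2<1+n(1-p)/p$, even if every failure is reported to the controller in the next frame. To improve on the resistance bound, the failures of the controllability graph must be acted upon inside that graph.

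\end{document}
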